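# What monotonic score functions guarantee when the sensor map varies along the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle steered by a scalar sensor score converges locally to a straight path if the score vanishes at zero offset and heading error and decreases in both. This guarantee assumes the same sensor map at every cross-section of the corridor. We determine what remains when the sensor map varies smoothly along the path. Fix the controller gains, and consider maps of a disc around the origin, within a fixed region of states that spans the corridor and reaches headings of $60^\circ$. Such a map is the closed-loop transfer map of a monotonic score, over some distance, if and only if it is a smooth orientation-preserving embedding that fixes the origin and strictly contracts area. The score can be periodic and can satisfy the known gain condition at every cross-section by any prescribed factor. Collisions and horseshoes are therefore compatible with all the cross-sectional conditions. For periodic scores, a margin computed over all cross-sections together restores local stability once it reaches $0.328\ldots$, and every smaller bound admits a horseshoe.

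## I. Introduction

A robot that follows a corridor must keep its offset from the center line small. Classical controllers do so by feeding back the offset and the heading error [1], but both are hard to measure in unstructured surroundings. Classifier-based control [2] avoids this measurement and tolerates uncertainty in the sensor model, at the price of discontinuous inputs.

Clark, Hariprasad and Poonawala [3] proposed a smooth alternative. They reduce each measurement to a scalar score and turn at a rate proportional to it. If the score is monotonic in heading and offset, and the gains satisfy one inequality, the path is locally asymptotically stable. Monotonicity can be tested by rotating the robot and moving it sideways.

The motivation in [3] is robustness to a sensor model that changes during deployment. The analysis, however, assumes a sensor map that does not depend on position along the path. Their experiments contain exceptions, since a hallway opening and a glass door both disturb the score. Stability of every frozen system need not imply stability of a varying one [4]. We ask exactly how much the monotonicity conditions still imply.

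This is a question about the maps that feedback can generate. Agrachev and Caponigro [5] realize diffeomorphisms exactly for driftless systems, and [6], [7] treat linear systems with drift, following Brockett. In these works the feedback need not be monotonic. Turaev [8] and Berger and Turaev [9] approximate symplectic maps by compositions of elementary maps. The closest result is that of Kazandjian, Pozzoli and Sigalotti [10], who approximate Hamiltonian diffeomorphisms using a mechanical system with controls of either sign. Here the feedback must decrease in both variables, the robot must stay between two walls, and the realization must be exact.

*Contributions.* Theorem 1 characterizes the transfer maps of monotonic scores on discs in a fixed region $\Omega$. Beyond smoothness, injectivity and orientation, the only constraints are that the origin is fixed and that area contracts. Imposing the gain condition of [3] at every cross-section, with any safety factor, excludes none of these maps. The score is chosen after the gains, and the distance traveled is not prescribed. The theorem of [3] for a fixed sensor map is not contradicted.

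Theorem 2 gives the sharp uniform gain condition for periodic scores, and shows that Hénon-type maps occur exactly, on small discs, immediately below it. The threshold constant belongs to the classical theory of linear second-order equations going back to Levin [11], and we do not claim it as new.

## II. Path-Following Problem

The path is a straight line in a corridor of half-width $W$. Let $s$ be the position along it, $x$ the offset (called $d$ in [3]) and $\theta$ the heading error. With forward speed $v$ and angular velocity $\omega$,
$$\frac{ds}{dt}=v\cos\theta,\qquad \frac{dx}{dt}=v\sin\theta,\qquad \frac{d\theta}{dt}=\omega .$$
The state space is $X=\{|x|<W,\ |\theta|<\pi/2\}$, and $\overline X$ is the closed rectangle. The goal is $(x,\theta)\to0$. A collision occurs when $|x|=W$. Throughout, smooth means $C^\infty$.

## III. Sensor-Driven Control With a Varying Sensor Map

### A. Varying Score Functions

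Composing a sensor-based score with a sensor map that depends on $s$ gives a function $F(s,x,\theta)$.

**Definition 1.** A *monotonic score* is a smooth function $F:\mathbb R\times\overline X\to\mathbb R$ satisfying, everywhere,
$$F(s,0,0)=0,\qquad F_\theta<0,\qquad F_x<0. \tag{1}$$

These are the conditions of [3], imposed at each cross-section.

### B. Kinematic Control Law

The controller of [3] is $\omega=\gamma F$, $v=\beta e^{-\alpha F^2}$. The gains $\alpha\ge0$ and $\beta,\gamma>0$ are arbitrary and fixed from now on. The robot's track has curvature
$$\kappa=\omega/v=(\gamma/\beta)\,Fe^{\alpha F^2}.$$
The map $F\mapsto\kappa$ is an increasing diffeomorphism of $\mathbb R$ fixing $0$. Hence $F$ satisfies (1) exactly when $\kappa$ does, and we construct scores by constructing $\kappa$.

Put $p=\sin\theta$ and $z=(x,p)$. With $s$ as the independent variable, the closed loop is
$$x'=\phi(p),\qquad p'=\kappa,\qquad \phi(p)=\frac{p}{\sqrt{1-p^2}}. \tag{2}$$
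The *transfer map* over distance $L$ sends $z(0)$ to $z(L)$, for solutions that remain in $X$. For an $L$-periodic score we call it the *period map*. Areas and Jacobians are always taken in the coordinates $(x,p)$.

### C. Gain Margins

A *profile* is a smooth function $k$ on $\overline X$ with $k(0)=0$, $k_\theta<0$ and $k_x<0$. A *weak profile* satisfies the non-strict inequalities. For a profile, set
$$a(k)=\min|k_\theta|,\qquad b(k)=\max|k_x|,$$
and call $a(k)^2/b(k)$ its *margin*.

**Definition 2.** Write $\kappa^s=\kappa(s,\cdot)$. The *frozen margin* and the *uniform margin* of a monotonic score are, respectively,
$$\inf_s\frac{a(\kappa^s)^2}{b(\kappa^s)}\qquad\text{and}\qquad\frac{\inf_s a(\kappa^s)^2}{\sup_s b(\kappa^s)}.$$

For given $F$ and $\alpha$, both are proportional to $\gamma/\beta$.

**Remark 1.** A frozen margin above $4$ implies the gain condition of [3] at every cross-section. Their invariant cone requires $L_1k+\sin\theta\ge0$ on a ray $x=-L_1\theta$, $\theta<0$, and their condition $\beta<\gamma\Delta$ is the strict first-order version of this at the origin. For $L_1=a/(2b)$, the whole ray satisfies $L_1k\ge L_1(a-L_1b)|\theta|=a^2|\theta|/(4b)$.

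**Remark 2.** A fixed profile needs no gain condition. The energy $1-\cos\theta-\int_0^xk(r,0)\,dr$ has derivative $\tan\theta\,(k(x,\theta)-k(x,0))\le0$, and LaSalle's principle gives local asymptotic stability.

## IV. Closed-Loop Analysis

Two things restrict the maps that (2) can produce. The robot cannot drive backward, and the feedback cannot push it away from the path. We first find a weak profile whose orbits all have the same period. Following it for almost a full period imitates following it backward, which removes both restrictions. This use of a periodic flow appears in [10] for the harmonic oscillator. We then approximate the desired map, and finally remove the error.

### A. An Isochronous Steering Law

**Lemma 1.** There is a smooth even function $U$ on $[-W,W]$, with $U(0)=0$, $U(W)=1/2$ and $U''>0$, such that all orbits of $x'=\phi(p)$, $p'=-U'(x)$ in
$$\Omega=\{1-\cos\theta+U(x)<1/2\}$$
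have a common period. The set $\Omega$ is diffeomorphic to the plane. It contains the segments $\{|x|<W,\ \theta=0\}$ and $\{x=0,\ |\theta|<\pi/3\}$, and the ellipse $(1.2\,x/W)^2+\theta^2<1$.

*Proof.* Let $w=2\sin(\theta/2)$, so that $1-\cos\theta=w^2/2$ and $p=w\sqrt{1-w^2/4}$. Then $dp/dw=1-C(w^2)$, where
$$C(t)=1-\frac{1-t/2}{\sqrt{1-t/4}}=\sum_{j\ge1}c_jt^j .$$
Every $c_j$ is positive, because the nonconstant Taylor coefficients of $\sqrt{1-t}$ are negative.

Let $g_n=\frac12\cdot\frac32\cdots(n-\frac12)$, with $g_0=1$. Define $e_0=1$ and
$$g_ne_n=\sum_{j=1}^n g_jg_{n-j}\,c_je_{n-j}. \tag{3}$$
For $1\le j<n$ we have $g_n/g_{n-j}=\prod_{i=1}^j(n-j+i-\frac12)\ge3g_j$. Therefore
$$0<e_n\le c_n+\tfrac13\sum_{j=1}^{n-1}c_je_{n-j}.$$
By induction, $e_n$ is at most the $n$th coefficient of $E=C/(1-C/3)$ for $n\ge1$. Now $C(1)=1-1/\sqrt3$ and $C'(1)=5/(6\sqrt3)$. So the series for $E$ converges beyond $t=1$, with $0.49<E(1)<0.5$ and $E'(1)<0.66$.

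The odd function $\xi(q)=\sum_{n\ge0}e_nq^{2n+1}/(2n+1)$ is thus analytic near $[-1,1]$. There $\xi'\ge1$, and $\xi(1)\le1+E(1)/3<1.2$. For $|q|\le1$,
$$\xi'-q\xi''=1-\sum_{n\ge1}(2n-1)e_nq^{2n}\ge1-2E'(1)+E(1)>0 .$$
Put $W_0=W/\xi(1)$, and define $U(x)=q^2/2$ where $x=W_0\xi(q)$. Then $U''=(\xi'-q\xi'')/(W_0^2\xi'^3)>0$.

In the coordinates $(q,w)$, the set $\Omega$ is the open unit disc and the system is
$$q'=w/\rho,\qquad w'=-q/\rho,\qquad \rho=W_0\,\xi'(q)\,(1-C(w^2)).$$
The circle of radius $r$ has period $\int_0^{2\pi}\rho(r\cos t,r\sin t)\,dt$. The mean of $\cos^{2i}t\,\sin^{2j}t$ is $g_ig_j/(i+j)!$. By (3), every positive power of $r$ cancels, and the period is $2\pi W_0$.

The two segments are the coordinate diameters of the disc. The ellipse lies in $\Omega$ because $|w|\le|\theta|$ and $|q|\le|\xi(q)|\le1.2|x|/W$. ∎

### B. Approximate Realization

Fix $M>0$, and let $\mathcal K$ be the set of profiles with margin greater than $M$. It is $C^1$-open among smooth functions vanishing at the origin. Fix any $k_*\in\mathcal K$.

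A *block* is a smooth function $\kappa$ on $[0,\ell]\times\overline X$ such that $\kappa^s\in\mathcal K$ for all $s$, and $\kappa^s=k_*$ near both ends. Blocks can be concatenated and repeated periodically without loss of smoothness.

Let $O\subset\Omega$ be open. A smooth map $G:O\to\Omega$ is *attainable* if, on each compact $K\subset O$, it is a $C^1$ limit of transfer maps of blocks whose trajectories from $K$ remain in $\Omega$. Compositions of attainable maps are attainable. So are their smooth limits with values in $\Omega$, in the sense of $C^1$ convergence on compact sets.

For a smooth vector field $Y$ on $\Omega$, let $e^{tY}$ be its flow map, defined at the points that remain in $\Omega$ up to time $t$. Let $\mathcal A$ be the set of $Y$ for which $e^{tY}$ is attainable for all $t>0$. The next lemma is the usual saturation argument of geometric control.

**Lemma 2.** The set $\mathcal A$ is closed under sums, positive multiples and smooth $C^1_{\rm loc}$ limits. If $\pm Y_1,\pm Y_2\in\mathcal A$, then $\pm[Y_1,Y_2]\in\mathcal A$. If $V_t\in\mathcal A$ is a smooth family, $0\le t\le1$, then its time-one map is attainable.

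*Proof.* Positive multiples rescale time, and limits are covered by continuous dependence on the vector field.

Suppose $G_\varepsilon=\mathrm{id}+\varepsilon Y+o(\varepsilon)$ in $C^1_{\rm loc}$. Then $(G_{t/n})^n\to e^{tY}$ in $C^1$ on compact subsets of the domain of $e^{tY}$. This is the convergence theorem for consistent one-step methods, applied to a point together with a tangent vector. For the sum, take $G_\varepsilon=e^{\varepsilon Y_1}\circ e^{\varepsilon Y_2}$. For the brackets, take the group commutators of $e^{\sqrt\varepsilon Y_1}$ and $e^{\sqrt\varepsilon Y_2}$. The same theorem shows that the composition of the maps $e^{V_{j/n}/n}$, $j=0,\dots,n-1$, converges to the time-one map of $V_t$. ∎

**Lemma 3.** The set $\mathcal A$ contains the following fields:

1. $u\,\partial_p$, for every smooth $u(x,p)$ on $\mathbb R^2$ with $u(0)=0$ and $u_p\le0$;
2. $Y_h=h_p\partial_x-h_x\partial_p$, for every smooth $h$ on $\Omega$ with $\nabla h(0)=0$.

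*Proof.* Let $Z=\phi(p)\partial_x$.

*Profiles in $\mathcal K$.* Let $k\in\mathcal K$. Consider the polygonal path through $k_*$, $k_*-N\theta$, $k-N\theta$ and $k$, where $N>0$ and $N^2>M\max(b(k_*),b(k))$. On its outer segments, subtracting a positive multiple of $\theta$ increases $a$ and preserves $b$. On its middle segment, $a\ge N$. So the path lies in $\mathcal K$.

Parametrize it smoothly, pausing at the vertices. Form a block that traverses it over distance $\delta$, holds $k$ over distance $t$, and returns over distance $\delta$. Letting $\delta\to0$ gives $Z+k\partial_p\in\mathcal A$.

*Weak profiles.* The profile $k_\eta=-\eta\theta-\eta^3x$ has margin $1/\eta$. Letting $\eta\to0$ gives $Z\in\mathcal A$. If $k$ is a weak profile, then $N(k+k_\eta)\in\mathcal K$ for large $N$, since multiplication by $N$ multiplies the margin by $N$. Thus $N^{-1}Z+(k+k_\eta)\partial_p\in\mathcal A$. Letting $N\to\infty$ and then $\eta\to0$ gives $k\partial_p\in\mathcal A$.

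*Reversal.* Since $-U'$ is a weak profile, $Z_U=Z-U'\partial_p$ lies in $\mathcal A$. Its flow on $\Omega$ is periodic by Lemma 1, so $-Z_U\in\mathcal A$. Consequently
$$-Z=-Z_U-U'\partial_p\in\mathcal A,\qquad U'\partial_p=-Z_U+Z\in\mathcal A .$$

*Part 1.* Since $\min U''>0$, the function $u-cU'$ is a weak profile for large $c$. Hence $u\partial_p=(u-cU')\partial_p+cU'\partial_p\in\mathcal A$.

*Part 2.* By part 1, $\pm Y_{x^n}\in\mathcal A$ for $n\ge2$. The field $Z$ is Hamiltonian, so $[Z,Y_h]=Y_{Zh}$. Also
$$Z^jx^n=\frac{n!}{(n-j)!}\,x^{n-j}\phi(p)^j\qquad(0\le j\le n).$$
By Lemma 2, $Y_h\in\mathcal A$ for every polynomial $h$ in $(x,\phi(p))$ without linear terms. These two functions are global coordinates. A general $h$ is therefore a $C^2_{\rm loc}$ limit of polynomials in them. If $\nabla h(0)=0$, the linear terms tend to zero and can be dropped. ∎

A *disc* will mean the image of the closed unit disc under a smooth embedding that fixes the origin. A map $P$ on a disc is *dissipative* if it is a smooth embedding with
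$$P(0)=0,\qquad 0<\det DP<1 .$$

**Lemma 4.** Let $D\subset\Omega$ be a disc. Every dissipative map $Q:D\to\Omega$ is attainable on the interior of $D$.

*Proof.* We join $Q$ to the identity by maps whose Jacobians decrease on $D$, and then apply Lemma 3 to the generator.

*An isotopy.* Let $j$ parametrize $D$, with $j(0)=0$. For this step only, identify $(\Omega,0)$ with $(\mathbb R^2,0)$. Each embedding $f\in\{j,Q\circ j\}$ is joined to its differential at $0$ by the maps $f(tz)/t$. The two differentials lie in the same component of $GL_2(\mathbb R)$.

An isotopy of a compact disc in a boundaryless surface extends to a compactly supported ambient isotopy [12, Ch. 8]. So there is a compactly supported isotopy $\psi_t$ of $\Omega$ with $\psi_0=\mathrm{id}$, $\psi_t(0)=0$ and $\psi_1|_D=Q$.

*Adjusting the Jacobians.* We use Moser's argument [13]. Let $\lambda=\frac12(x\,dp-p\,dx)$, and for $t,r\in[0,1]$ put
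$$\lambda_{t,r}=(1-r)\big[(1-t)\lambda+t\psi_1^*\lambda\big]+r\,\psi_t^*\lambda .$$
Each $d\lambda_{t,r}$ is a positive area form. The form $\partial_r\lambda_{t,r}$ has compact support, vanishes at the origin, and is identically zero for $t=0,1$.

Define $\Xi_{t,r}$ by $\iota_{\Xi_{t,r}}d\lambda_{t,r}=-\partial_r\lambda_{t,r}$, and let $\sigma_t$ be its flow from $r=0$ to $r=1$. Cartan's formula gives $\sigma_t^*d\lambda_{t,1}=d\lambda_{t,0}$. The diffeomorphisms $Q_t=\psi_t\circ\sigma_t$ of $\Omega$ therefore fix the origin and satisfy
$$Q_0=\mathrm{id},\qquad Q_1=\psi_1,\qquad \det DQ_t=1-t+t\det D\psi_1 .$$
Their generator $V_t=(\partial_tQ_t)\circ Q_t^{-1}$ vanishes at the origin, and on $D$ we have
$$(\operatorname{div}V_t)\circ Q_t=\partial_t\log\det DQ_t<0 .$$

*Splitting the generator.* Let $K\subset\operatorname{int}D$ be compact. Choose a disc $D_1\subset\operatorname{int}D$ whose interior contains $K$. Choose a cutoff $\chi\ge0$, supported in $\operatorname{int}D$ and equal to $1$ on $D_1$. Extending the integrand by zero, set
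$$u_t(x,p)=\int_0^p\big[(\chi\circ Q_t^{-1})\operatorname{div}V_t\big](x,r)\,dr .$$
This function satisfies the hypotheses of Lemma 3(1).

The field $V_t-u_t\partial_p$ is divergence-free on the simply connected set $Q_t(\operatorname{int}D_1)$. There it equals $Y_{h_t}$ for a smooth family $h_t$ with $h_t(0)=0$ and $\nabla h_t(0)=0$. Multiply $h_t$ by $\chi_1\circ Q_t^{-1}$, where $\chi_1$ is supported in $\operatorname{int}D_1$ and equals $1$ near $K\cup\{0\}$. Then $u_t\partial_p+Y_{h_t}$ is a smooth family in $\mathcal A$, and its time-one map equals $Q$ near $K$. Lemma 2 finishes the proof. ∎

### C. Exact Realization

To remove the error, we interpolate trajectories and read off the feedback, in the manner of Brockett's construction discussed in [6], [7]. Exact realization in another setting, renormalization of maps near the identity, was obtained in [14].

**Lemma 5.** Let $k_*$ be any profile, with transfer maps $\Phi_s$, and let $\ell>0$. Let $O\ni0$ be an open set on which $\Phi_s$ is defined for $0\le s\le\ell$, and let $K\subset O$ be compact. For every $\eta>0$ there is $\delta>0$ with the following property.

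Suppose $R:\mathbb R^2\to\mathbb R^2$ is smooth, fixes $0$, is the identity outside $K$, and satisfies $\|R-\mathrm{id}\|_{C^1}<\delta$. Then there is a smooth $\kappa$ on $[0,\ell]\times\overline X$ such that:

1. $\kappa^s(0)=0$ and $\|\kappa^s-k_*\|_{C^1}<\eta$ for all $s$, and $\kappa^s=k_*$ near both ends;
2. its trajectories from $O$ lie in $\Phi_s(O)$ at position $s$;
3. its transfer map on $O$ is $\Phi_\ell\circ R$.

*Proof.* For small $\delta$, the map $R$ is a diffeomorphism of the plane, so $R(K)=K$. Write $\Phi_s=(x_s,p_s)$. Take a smooth $\chi(s)$ equal to $0$ near $0$ and to $1$ near $\ell$. Define $\tilde\Phi_s=(\tilde x_s,\tilde p_s)$ on $O$ by
$$\tilde x_s=x_s+\chi(s)\,(x_s\circ R-x_s),\qquad \tilde p_s=\phi^{-1}(\partial_s\tilde x_s).$$
Then $\tilde\Phi_s(0)=0$, and $\tilde\Phi_s=\Phi_s$ outside $K$. As $\delta\to0$,
$$\tilde\Phi_s\to\Phi_s,\qquad \partial_s\tilde p_s\to\partial_sp_s=k_*\circ\Phi_s,$$
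in $C^1$ with respect to $z$ and uniformly in $s$. No derivative of $R$ is lost, because the construction differentiates only in $s$.

For small $\delta$, the map $\Phi_s^{-1}\circ\tilde\Phi_s$ is a $C^1$-small perturbation of the identity supported in $K$. Hence $\tilde\Phi_s$ is a diffeomorphism from $O$ onto $\Phi_s(O)$. Define
$$\kappa^s=(\partial_s\tilde p_s)\circ\tilde\Phi_s^{-1}\ \text{ on }\Phi_s(O),\qquad \kappa^s=k_*\ \text{ elsewhere}.$$
The two formulas agree outside $\Phi_s(K)$, so $\kappa$ is smooth. It vanishes at the origin and tends to $k_*$ in $C^1$, uniformly in $s$. By construction, $s\mapsto\tilde\Phi_s(z)$ solves (2). Near the two ends, $\tilde\Phi_s$ equals $\Phi_s$ and $\Phi_s\circ R$ respectively, so $\kappa^s=k_*$ there. ∎

We can now characterize the transfer maps.

**Theorem 1.** Fix $W,\beta,\gamma>0$ and $\alpha\ge0$, and let $\Omega$ be as in Lemma 1. For a disc $D\subset\Omega$ and a map $P:D\to\Omega$, the following are equivalent.

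1. $P$ is the restriction to $D$ of the transfer map of some monotonic score over some distance $L>0$.
2. $P$ is a smooth embedding with $P(0)=0$ and $0<\det DP<1$.
3. For every $M>0$, there are $L>0$ and an $L$-periodic monotonic score with frozen margin greater than $M$ whose period map equals $P$ on $D$. Its trajectories from $D$ remain in $\Omega$ for $0\le s\le L$.

*Proof.* Clearly 3 implies 1. Transfer maps are smooth embeddings that fix the origin. By Liouville's formula their Jacobian is $\exp\int_0^L(\kappa_\theta/\cos\theta)\,ds\in(0,1)$. So 1 implies 2.

Assume 2, and fix $M$ and $k_*\in\mathcal K$. Extend $P$ to a dissipative map $D'\to\Omega$ on a slightly larger disc $D'\subset\Omega$. Choose $\ell>0$ so small that the trajectories of $k_*$ from $D'$ remain in $\Omega$ over distance $\ell$, and that $P\circ\Phi_\ell^{-1}$ is dissipative on $\Phi_\ell(D')$. This is possible because $\max_{D'}\det DP<1$.

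Let $O=\operatorname{int}D'$. Choose a cutoff $\chi$ equal to $1$ on $D$, with compact support $K\subset O$. Let $K'\subset O$ be a compact neighborhood of $K$. By Lemma 4, there are blocks with transfer maps $G_n$ such that $G_n\circ\Phi_\ell\to P$ in $C^1(K')$. Their trajectories from $\Phi_\ell(K')$ remain in $\Omega$.

Transfer maps are injective. By the inverse function theorem, for large $n$ the map
$$R_n=(G_n\circ\Phi_\ell)^{-1}\circ P$$
is defined on a fixed neighborhood of $K$, takes values in $K'$, and fixes $0$. Moreover $R_n\to\mathrm{id}$ in $C^1$ there.

Choose $\eta$ so small that the functions $\kappa^s$ in Lemma 5 lie in $\mathcal K$. For large $n$, that lemma applies to $\mathrm{id}+\chi\cdot(R_n-\mathrm{id})$ and yields a block. Follow it by the block for $G_n$, and repeat periodically. On $D$ the period map is $G_n\circ\Phi_\ell\circ R_n=P$, and the trajectories remain in $\Omega$ during both blocks. The margin of $\kappa^s$ is continuous, periodic and greater than $M$, so its infimum exceeds $M$. ∎

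### D. The Threshold for the Uniform Margin

We now show how large the uniform margin must be to guarantee stability. For $0<m<4$, consider
$$\ddot x+\dot x+x/m=0,\qquad x(0)=1,\quad\dot x(0)=0 . \tag{4}$$
Solving explicitly, the speed at the first zero of $x$ is
$$\Gamma(m)=\frac1{\sqrt m}\exp\left[-\sqrt{\frac m{4-m}}\left(\frac\pi2+\arcsin\frac{\sqrt m}2\right)\right].$$
This function decreases from $\infty$ to $0$. Let $m^*=0.328\ldots$ solve $\Gamma(m^*)=1$. Write
$$\mathcal H_{f,J}(y_1,y_2)=(f(y_1)-Jy_2,\ y_1).$$

**Theorem 2.**

1. For a periodic monotonic score with uniform margin at least $m^*$, the origin is asymptotically stable. It attracts every solution that remains in $X$ for all $s\ge0$.
2. Let $0<m<m^*$ and $r>0$, and let $f:\mathbb R\to\mathbb R$ be smooth with $f(0)=0$. There are a periodic monotonic score with uniform margin greater than $m$, a number $J\in(0,1)$, and linear coordinates $y$ on the $(x,p)$-plane, such that the period map equals $\mathcal H_{f,J}$ on $|y|\le r$.

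*Proof of part 1.* Let $a=\inf_s a(\kappa^s)$ and $w=2\sin(\theta/2)$. Along a solution, define $\tau$ by $d\tau/ds=a\cos(\theta/2)/\cos\theta\ge a$, and use dots for $\tau$-derivatives. Then $\dot x=w/a$ and $\ddot x=\kappa/a^2$.

Integrating the gradient of $\kappa^s$ along the segment from $0$ to $(x,\theta)$, and using $1\le\theta/w\le2$, gives the exact equation
$$\ddot x+A(\tau)\dot x+B(\tau)x=0,\qquad 1\le A\le A_1,\quad 0<B_0\le B\le1/m^* .$$
The constants $A_1$ and $B_0$ depend only on the score, by periodicity and compactness.

Call a zero of $\dot x$ a turning point. For a nonzero solution these zeros are simple, and $x$ has opposite signs at consecutive ones. Consider a turning point with $x=x_0>0$; the other sign is symmetric. Until the next one, $u=-\dot x$ is a positive function of $x$ satisfying $u\,du/dx=Au-Bx$. Let $\bar u$ be the corresponding function for (4) with $m=m^*$, started at $x_0$. Then $\bar u(0)=x_0$. For $x\ge0$,
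$$\tfrac12\tfrac{d}{dx}(u^2-\bar u^2)\ge u-\bar u .$$
If $u>\bar u$ at some $x\ge0$, then $u^2-\bar u^2$ would increase from there up to $x_0$, where it vanishes. This is impossible, so $u(0)\le x_0$ if the solution reaches $x=0$.

For $x<0$ we then have $u\le x_0$ and $du/dx\ge1+B_0|x|/x_0$. If the next turning point is at $-qx_0$, integration gives $q+B_0q^2/2\le1$. Successive turning amplitudes therefore shrink by a factor bounded below $1$.

The quantity $\dot x^2+x^2/m^*$ does not increase while $x\dot x\le0$, and $|x|+|\dot x|$ does not increase while $x\dot x\ge0$. An interval without turning points contains at most one phase of each kind. On such an interval the norm of $(x,\dot x)$ grows by at most a fixed factor. This proves Lyapunov stability, and proves convergence when there are infinitely many turning points.

Otherwise $x$ is eventually monotonic and has a finite limit. Since $\ddot x$ is bounded, $\dot x\to0$. A nonzero limit of $x$ would eventually keep $\ddot x$ of one sign and away from zero, which is impossible.

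*Proof of part 2.* The construction follows the idea of rescaling near a homoclinic tangency [15]: an unstable linear stretch magnifies a small nonlinearity. Choose $m_1\in(m,m^*)$, and put $k_*=-\theta-x/m_1$.

*An unstable stretch.* The law $\kappa=-\theta-B(s)x$ has linearization $x'=p$, $p'=-p-B(s)x$. Holding $B=1/m_1$ until the first zero in (4) sends $(1,0)$ to $(0,-\Gamma(m_1))$. Holding $B=0$ over a long distance gives a matrix close to $(x,p)\mapsto(x+p,0)$. The limiting product has eigenvalues $-\Gamma(m_1)<-1$ and $0$.

Fix a sufficiently long distance, and approximate $B$ in $L^1$ by a smooth function with values in $(0,1/m_1]$ that equals $1/m_1$ near both ends. Let $\Psi$ be the resulting nonlinear transfer map. Then $N=D\Psi(0)$ has real eigenvalues $\mu,\nu$ with $|\nu|<1<|\mu|$. By Liouville's formula, $0<\mu\nu<1$.

*The model map.* The linearization of $k_*$ is a focus, since $m_1<4$. So for some $\ell>0$, the matrix $S=D\Phi_\ell(0)$ takes the $\mu$-eigenline of $N$ to the $\nu$-eigenline. In coordinates with $N=\operatorname{diag}(\mu,\nu)$,
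$$S(z_1,z_2)=(c_1z_2,\zeta),\qquad \zeta=c_2z_1+c_3z_2,\qquad -c_1c_2=\det S\in(0,1).$$
Define $R_n$ by
$$SR_n(z)=\Big(c_1z_2+\frac{f(\zeta)-c_3\nu^n\zeta}{c_2\mu^n},\ \zeta\Big),$$
and put $G_n=N^nSR_n$. In the coordinates $y=(\zeta,\nu^{-n}z_2)$, substitution gives
$$G_n=\mathcal H_{f,J},\qquad J=(\mu\nu)^n\det S\in(0,1).$$
The set $|y|\le r$ lies in a ball $|z|\le\rho$ independent of $n$. Also $R_n(0)=0$, and $\|DR_n-I\|=O(|\mu|^{-n})$ on $|z|\le2\rho$.

*The nonlinear system.* For small $\varepsilon>0$ and $|z|\le2\rho\varepsilon$, define
$$R_{n,\varepsilon}(z)=(\Psi^n\circ\Phi_\ell)^{-1}\big(\varepsilon G_n(z/\varepsilon)\big).$$
For fixed $n$, we have $DR_{n,\varepsilon}(\varepsilon z)\to DR_n(z)$ uniformly on $|z|\le2\rho$ as $\varepsilon\to0$. Take a cutoff $\chi$ supported in $|z|<2\rho$ and equal to $1$ on $|z|\le\rho$. Set
$$R(z)=z+\chi(z/\varepsilon)\,(R_{n,\varepsilon}(z)-z).$$
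For sufficiently small $\varepsilon$, depending on $n$, we have $|R_{n,\varepsilon}(z)-z|=O(|\mu|^{-n}|z|)$. Hence $\|R-\mathrm{id}\|_{C^1}=O(|\mu|^{-n})$, with a constant independent of $n$ and $\varepsilon$.

Fix small neighborhoods $K\subset O$ of the origin. Fix $\eta\in(0,1)$ with $(1-\eta)^2/(1/m_1+\eta)>m$. Choose $n$ large and then $\varepsilon$ small, so that Lemma 5 applies to $R$. Follow the resulting stretch by $n$ unstable stretches, and repeat periodically. The score is monotonic, with uniform margin greater than $m$. Its period map is $\varepsilon G_n(z/\varepsilon)$ on $|z|\le\rho\varepsilon$. Rescaling the coordinates $y$ by $\varepsilon$ completes the proof. ∎

## V. Examples

### A. Collision From Every Nonzero Offset

Take any gains and any $M$. Apply Theorem 1 in a corridor of half-width $3W$, with
$$P(x,p)=(2x,\ p/4)$$
on a disc slightly larger than $[-W,W]\times[-\frac12,\frac12]$. The disc and its image lie in the ellipse of Lemma 1 for that corridor, since $0.8^2+(\pi/6)^2<1$. Now restrict the score to $|x|\le W$, which cannot decrease the frozen margin.

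This periodic score satisfies (1) everywhere and has frozen margin greater than $M$. Yet the offset doubles in each period. Every robot starting at $s=0$ with $0<|x|<W$ and $|\theta|\le\pi/6$ hits a wall.

### B. Chaotic Weaving

Devaney and Nitecki [16] proved the following. If $B\ne0$ and $A>(5+2\sqrt5)(1+|B|)^2/4$, then $(y_1,y_2)\mapsto(A+By_2-y_1^2,\ y_1)$ has a compact hyperbolic invariant set on which it is conjugate to the full shift on two symbols. We call this set a horseshoe.

Take $f(y)=10y-y^2$. Translating both coordinates by $5$ puts $\mathcal H_{f,J}$ in this form, with $A=20-5J$ and $B=-J$. The inequality holds for every $J\in(0,1)$. The largest absolute value $\varrho$ of a translated coordinate on the horseshoe satisfies $\varrho^2\le20+2\varrho$. So $\varrho<6$, and the horseshoe lies in $|y|<20$ in the original coordinates. The origin is unstable, since the derivative there has trace $10$ and determinant $J$.

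Theorem 1, applied to $\varepsilon\mathcal H_{f,J}(z/\varepsilon)$ on $|z|\le20\varepsilon$ for small $\varepsilon$, realizes this horseshoe with arbitrarily large frozen margin. Theorem 2 realizes it, for some $J$, with uniform margin arbitrarily close to $m^*$. In both cases there are uncountably many trajectories that never collide and never converge to the path. In particular, the constant $m^*$ in Theorem 2(1) cannot be lowered.

## VI. Discussion & Future Work

The gain condition of [3] amounts to a margin of $4$ at the origin. The sharp requirement for local asymptotic stability depends on how the sensor map is modeled:

| Sensor map | Margin that guarantees stability |
|---|---|
| Fixed | Any positive margin |
| Periodic, using bounds over all cross-sections | Uniform margin at least $m^*=0.328\ldots$, and no smaller bound |
| Periodic, testing each cross-section separately | No frozen margin suffices |

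For a given periodic score, decreasing $\beta/\gamma$ eventually raises the uniform margin above $m^*$. The tuning advice of [3] thus remains valid for such scores, and our counterexamples must depend on the gains. However, a ratio that meets the gain condition at each cross-section separately can still fail.

The switching law $\kappa=\kappa_0\operatorname{sign}F$ with $\kappa_0>0$, in the spirit of [2], has no such instability. Along its Filippov solutions, $\kappa_0|x|+1-\cos\theta$ has derivative $\tan\theta\,(\kappa_0\operatorname{sign}x+\kappa)$ almost everywhere. For every monotonic score, this is zero when $x\theta>0$ and nonpositive when $x\theta<0$. Smoothing the controller therefore gives up Lyapunov stability that holds without any bounds on the score's slopes.

Three questions remain open. First, our sensor maps are arbitrary smooth functions of the pose, and we have not derived them from a particular depth camera and wall geometry. Second, Theorem 1 gives no bound on the period or on how quickly the score varies with $s$. Third, we do not know the largest subset of $X$ that can replace $\Omega$.
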